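# On Complexity of Choosing the Cooperation Level in Strong-Weak Bilevel Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

In the α-strong-weak model of a bilevel linear program (BLP), the follower breaks ties in favor of the leader with probability α and against the leader otherwise. Tie-breaking costs the follower nothing, but it affects the leader's decision, so the follower has a stake in α. We ask how hard it is for the follower to choose α. For bounded BLPs without coupling constraints, we show that this problem is $\Sigma_2^p$-complete. It is strongly $\Sigma_2^p$-hard, even to approximate within any constant factor, when the leader has a single variable and the follower's optimal value is affine in it. On this class, both the optimistic and the pessimistic problem reduce to linear programming. On the same class, the leader's problem is strongly NP-hard for every fixed rational $\alpha\in(0,1)$, yet every instance is solved exactly in expected polynomial time when α is drawn from a bounded density. The last result fails for two leader's variables unless NP = ZPP.

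**Keywords:** bilevel linear programs, strong-weak approach, partial cooperation, polynomial hierarchy, smoothed analysis

## 1 Introduction

In a bilevel linear program (BLP), a *leader* picks $x\in\mathbb X:=\{x\in\mathbb R^{n_1}\mid A_1x\le b_1,\ x\ge0\}$. A *follower* then solves the linear program (LP)

$$\varphi(x):=\max_y\{d_2^\top y\mid A_2x+By\le b_2,\ y\ge0\},\qquad B\in\mathbb Q^{m_2\times n_2},$$

and the leader pays $c^\top x+d_1^\top y$. Throughout, the data are rational, there are no coupling constraints, $\mathbb X$ is nonempty and bounded, and the follower's feasible set is nonempty and bounded for every $x\in\mathbb X$.

Let $\mathcal R(x)$ be the set of the follower's optimal solutions. The leader's *optimistic* and *pessimistic* costs are

$$f(x):=c^\top x+\min_{y\in\mathcal R(x)}d_1^\top y,\qquad f_p(x):=c^\top x+\max_{y\in\mathcal R(x)}d_1^\top y .$$

The *strong-weak* model [1, 5] weights them by a *cooperation level* $\alpha\in[0,1]$:

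$$[\alpha\text{-BLP}]:\qquad \min_{x\in\mathbb X}\ f_\alpha(x),\qquad f_\alpha:=\alpha f+(1-\alpha)f_p .$$

We denote its set of optimal solutions by $S(\alpha)$. Lagos and Prokopyev [12] prove that α-BLP is strongly NP-hard for each fixed $\alpha\in(0,1)$, even if optimal optimistic and pessimistic solutions are supplied. In their theorem the level comes first, and the hard instance is built from it. In this note we reverse that order. *What happens if the BLP comes first, and α is chosen afterwards, either by the follower or by chance?*

The follower has good reason to choose. All points of $\mathcal R(x)$ give the same payoff $\varphi(x)$, so any announced level is credible. Announcing α guarantees the payoff

$$U(\alpha):=\min_{x\in S(\alpha)}\varphi(x).$$

If the leader's own ties are resolved in favor of the follower, the payoff is $\overline U(\alpha):=\max_{x\in S(\alpha)}\varphi(x)$. Cao and Leung [5] observe that an intermediate level can be best for the follower, and Zheng et al. [16] give a method for computing the critical levels. To our knowledge, the complexity of the follower's choice has not been studied. Its decision version is:

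$$[\text{COOP}]:\qquad\text{given a BLP and }\tau\in\mathbb Q,\text{ is there }\alpha\in[0,1]\text{ with }U(\alpha)\ge\tau\,?$$

All our results on COOP also hold with $\overline U$ in place of $U$.

The closest complexity results are the following. Optimistic BLPs are NP-complete [3, 10]. They remain so with one leader's variable, as shown independently by Sugishita and Carvalho [15] and by Ketkov and Prokopyev [11]. They are polynomially solvable if $n_2$ or $m_2$ is fixed; see [4, 11]. Jeroslow [10] obtains $\Sigma_2^p$-hardness for three-level LPs, with a growing number of variables at each level. In COOP, the first move is a single probability.

To isolate the effect of α, we use a class on which both extreme models are always easy. Call a BLP *elementary* if $\mathbb X=[0,1]$ and $\varphi$ is affine on $\mathbb X$. The graph of $\mathcal R$ is then a polytope, obtained by adding the linear equation $d_2^\top y=(1-x)\varphi(0)+x\varphi(1)$ to the constraints. Hence $f$ is convex and is minimized by an LP, while $f_p$ is concave and is minimized at $0$ or $1$. In particular, the hardness results of [11, 15] do not apply.

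Our main result is the following.

**Theorem 1.** *For elementary BLPs the following statements hold.*

*(i) (The follower chooses α.) COOP is strongly $\Sigma_2^p$-complete. Moreover, fix $\varepsilon\in(0,1/4]$, and consider instances with $\varphi(x)=x$ whose optimistic and pessimistic leader's decisions are unique, known, and at most $\varepsilon$. It is strongly $\Sigma_2^p$-hard to distinguish those with $U(\alpha)\ge1-\varepsilon$ for some α from those with $\overline U(\alpha)\le\varepsilon$ for all α.*

*(ii) (α is fixed in advance.) For every fixed rational $\alpha\in(0,1)$, finding an optimal solution of α-BLP is strongly NP-hard.*

*(iii) (Chance chooses α.) There is an exact algorithm for α-BLP that accesses α only through comparisons with rational numbers and has the following property. For every instance, if α has a density bounded by $\rho$, then the expected running time is at most $\rho$ times a polynomial in the size of the instance.*

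Thus, deciding whether partial cooperation pays lies one level of the polynomial hierarchy above bilevel linear programming, even when each player chooses just one number before the follower's LP is solved. Part (ii) strengthens the theorem of [12]: the two extreme solutions are now efficiently computable on the whole class, and the leader has one variable. By part (iii), although every rational level has hard elementary instances, no elementary instance is hard for more than a small fraction of the levels.

The second result describes the role of the dimensions.

**Theorem 2.** *(i) COOP belongs to $\Sigma_2^p$ for general BLPs. It belongs to NP if $\min\{n_2,m_2\}$ is fixed, and it is strongly NP-complete already for $n_2=m_2=2$. It is polynomially solvable if $\min\{n_2,m_2\}=1$, or if both $n_1$ and $\min\{n_2,m_2\}$ are fixed.*

*(ii) Given a 3SAT instance and a rational $\delta\in(0,1)$, one can construct in polynomial time a single BLP with $\mathbb X=[0,1]^2$ and $\varphi\equiv0$ such that, for every $\alpha\in[\delta,1)$, every point of $S(\alpha)$ yields a satisfying assignment if one exists. Hence, Theorem 1(iii) does not extend to two leader's variables unless NP = ZPP.*

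Sections 2 and 3 prove the two theorems, and Section 4 discusses some consequences.

## 2 Main result: proof of Theorem 1

The proof uses five lemmas. Lemmas 1 and 2 hide a Boolean circuit in a concave function of one variable. Lemma 3 analyzes the resulting BLP. Lemma 4 gives membership in $\Sigma_2^p$, and Lemma 5 gives the algorithm.

We start from a Klee–Minty cube with all its vertices on a planar shadow, as in Gärtner et al. [7], and add variables that record the bits of a vertex. Let $N=2^n-1$ and $Q(\xi)=\xi(N-\xi)$. Let $\widehat Q$ be the piecewise linear interpolant of $Q$ at $0,1,\dots,N$; it is concave. For $s\in\mathbb R^n$ put $s_0=0$ and

$$a_i^0=s_i-s_{i-1},\qquad a_i^1=2^i-1-s_i-s_{i-1},\qquad \Lambda(s)=\sum_{i=1}^n2^{i-1}s_{i-1},\qquad \Delta(s)=\sum_{i=1}^na_i^0a_i^1 .$$

Define

$$Z:=\{(s,z)\in\mathbb R^n\times[0,1]^n\mid a_i^0\ge z_i,\ \ a_i^1\ge1-z_i\ \text{ for all }i\}.$$

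For $z\in\{0,1\}^n$, let $s(z)$ be the solution of the equations $a_i^{z_i}=0$, $i=1,\dots,n$.

**Lemma 1.** *(a) The map $z\mapsto s_n(z)$ is a bijection from $\{0,1\}^n$ to $\{0,\dots,N\}$. Moreover, $(s(z),z)\in Z$ and $\Delta(s(z))=0$.*

*(b) $\Lambda(s)=Q(s_n)-\Delta(s)$ for all $s$.*

*(c) For every $(s,z)\in Z$ there is $\bar z\in\{0,1\}^n$ with $\|z-\bar z\|_\infty\le2\Delta(s)$ and $|s_n-s_n(\bar z)|\le2\Delta(s)$.*

*(d) $\max\{\Lambda(s)\mid (s,z)\in Z,\ s_n=\xi\}=\widehat Q(\xi)$ for all $\xi\in[0,N]$.*

**Proof.** The $2n$ inequalities $a_i^0,a_i^1\ge0$ imply $0\le s_i\le2^i-1$. Hence they also imply

$$a_i^0+a_i^1=2^i-1-2s_{i-1}\ge1. \tag{1}$$

(a) We have $s_i(z)=s_{i-1}(z)$ if $z_i=0$, and $s_i(z)=2^i-1-s_{i-1}(z)$ otherwise. The bijection follows by induction on $i$. Membership in $Z$ follows from (1), and every term of $\Delta(s(z))$ vanishes.

(b) With $Q_i(v)=v(2^i-1-v)$,

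$$a_i^0a_i^1=Q_i(s_i)-Q_i(s_{i-1})=Q_i(s_i)-Q_{i-1}(s_{i-1})-2^{i-1}s_{i-1}.$$

Summing over $i$ gives the claim.

(c) Choose $\bar z_i$ so that $\mu_i:=a_i^{\bar z_i}$ is the smaller of $a_i^0$ and $a_i^1$. By (1), the larger is at least $1/2$, so $\sum_i\mu_i\le2\Delta(s)$. The constraints of $Z$ give $|z_i-\bar z_i|\le\mu_i$. Also, $|s_i-s_i(\bar z)|\le|s_{i-1}-s_{i-1}(\bar z)|+\mu_i$, and the claim follows.

(d) Consider the polytope defined by $a_i^0,a_i^1\ge0$. By (1), exactly one inequality of each pair is tight at a vertex, so its vertices are the points $s(z)$. They satisfy $\Lambda(s)=\widehat Q(s_n)$ by (a) and (b). By concavity, $\Lambda(s)\le\widehat Q(s_n)$ on this polytope, and hence on $Z$. For $\xi\in[j,j+1]$, equality is attained by a convex combination of the two points $(s(z),z)$ with $s_n(z)\in\{j,j+1\}$. ■

The next lemma uses the standard linear description of logical gates. Absorbing a circuit into a much larger, simple term is in the spirit of Hrubeš [9].

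**Lemma 2.** *Let $\psi:\{0,\dots,N\}\to\mathbb Z_{\ge0}$ be given by a Boolean circuit. One can construct in polynomial time an integer $K\ge1$, a polytope $Z_\psi$ in nonnegative variables $(s,z,w)$, and a linear form $\Psi(w)$ such that*

$$H(\xi):=\max\{K\Lambda(s)+\Psi(w)\mid(s,z,w)\in Z_\psi,\ s_n=\xi\}$$

*is finite and concave on $[0,N]$, and $H(j)=KQ(j)+\psi(j)$ for $j=0,\dots,N$.*

**Proof.** Build a circuit of $G$ NAND gates that maps $z\in\{0,1\}^n$ to the $k$ binary digits of $\psi(s_n(z))$. For each gate, with input variables $v$ and $v'$, add to $Z$ a variable $w_g\in[0,1]$ and the constraints

$$w_g\ge1-v,\qquad w_g\ge1-v',\qquad w_g\le2-v-v'.$$

This defines $Z_\psi$. The new constraints can be satisfied for all $v,v'\in[0,1]$. If both inputs are within $\eta$ of Boolean values, then $w_g$ is within $2\eta$ of the NAND of those values. Let $\Psi(w)\in[0,2^k)$ be the sum of the output variables weighted by their powers of two, and put $K=2^{k+G+1}$.

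The coordinate $s_n$ ranges over $[0,N]$ on $Z_\psi$, so $H$ is finite and concave there. Lemma 1(a) and (b) give $H(j)\ge KQ(j)+\psi(j)$.

For the reverse inequality, take a point of $Z_\psi$ with $s_n=j$. By Lemma 1(b), it suffices to show that $\Psi(w)\le\psi(j)+K\Delta(s)$. If $\Delta(s)\ge1/2$, this holds because $K/2\ge2^k$. Otherwise, the vector $\bar z$ of Lemma 1(c) satisfies $|j-s_n(\bar z)|<1$, so $s_n(\bar z)=j$. Every gate variable is then within $2^G\cdot2\Delta(s)$ of its Boolean value on input $\bar z$. Therefore $|\Psi(w)-\psi(j)|\le K\Delta(s)$. ■

We now describe the reduction. Let $\Phi(p,q)$ be a Boolean circuit whose inputs encode $p\in\{0,\dots,P-1\}$ and $q\in\{1,\dots,M\}$, where $P$ and $M$ are powers of two. Call $p$ *good* if $\Phi(p,q)=1$ for all $q$. Deciding whether a good $p$ exists is $\Sigma_2^p$-complete [14]. For $P=1$ it is coNP-complete.

Each $p$ will correspond to a leader's decision near $1$, which the follower would like to induce. Each $q$ with $\Phi(p,q)=0$ will correspond to two decisions near $0$, one of which the leader prefers at any level.

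Let $\varepsilon\in(0,1/4]$, and put $W=2M+1$ and $J=PW$. Choose the least $n$ with $D:=2^n-2\ge J/\varepsilon$, and define

$$u(\xi):=Q(\xi)-\xi/2=\xi\,(D+\tfrac12-\xi).$$

Call the integers $0,\dots,J$ *left points*, and the integers $D-J+1,\dots,D$ *right points*. Points of either kind are *marked*. The function $u$ increases on $[0,J]$ and satisfies $u(D-i)=u(i+\frac12)$. Hence

$$0=u(0)<u(D)<u(1)<u(D-1)<\dots<u(D-J+1)<u(J). \tag{2}$$

Let $\chi$ be the affine function that agrees with $u$ at $J$ and $D-J+1$. By concavity,

$$\widehat u(\xi):=\min\{\widehat Q(\xi)-\xi/2,\ \chi(\xi)\}$$

is the piecewise linear interpolant of $u$ at the marked points of $[0,D]$.

Put $\beta_p=u(pW)$ for $0\le p\le P$, and define

$$C_p(v):=pv-(\beta_1+\dots+\beta_p)\quad(0\le p<P),\qquad C(v):=\max_pC_p(v).$$

The function $C$ is nonnegative and nondecreasing. Since $C_p(v)-C_{p-1}(v)=v-\beta_p$, and $u$ maps integers to multiples of $1/2$, every marked $j$ satisfies

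$$C(u(j))=C_p(u(j))\ \text{ if }u(j)\in[\beta_p,\beta_{p+1}],\qquad C(u(j))\ge C_p(u(j))+\tfrac12\ \text{ otherwise.} \tag{3}$$

The right point $o_p:=D-(pW+M)$ is the *target* of $p$. Whenever $\Phi(p,q)=0$, the left points $pW+q$ and $pW+M+q$ are *witnesses* against $p$. By (2), for all $p$ and $q$,

$$\beta_p<u(pW+q)<u(o_p)<u(pW+M+q)<\beta_{p+1}. \tag{4}$$

Define $\psi:\{0,\dots,N\}\to\mathbb Z_{\ge0}$ by

$$\psi(j):=\begin{cases}4C(u(j))&\text{if $j$ is a witness,}\\ 4C(u(j))+1&\text{if $j$ is a target,}\\ 4C(u(j))+2&\text{if $j$ is any other left point,}\\ 4C(u(J))+3&\text{otherwise.}\end{cases}$$

The relevant index $p$ is found by division by $W$, and $\beta_1+\dots+\beta_p$ is an explicit cubic polynomial in $p$. So a circuit for $\psi$ can be built in polynomial time. Let $K$, $Z_\psi$, $\Psi$ and $H$ be given by Lemma 2.

Finally, for a rational $\bar\alpha\in(0,1)$, put $\lambda=K(1-\bar\alpha)/\bar\alpha$ and $\Gamma=\lceil\lambda N^2\rceil$. In the following BLP, the leader controls only $x$:

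$$
\begin{aligned}
\text{“}\min_{0\le x\le1}\text{”}\quad&t\\
\text{s.t.}\quad&(y_0,t,s,z,w,s',z')\in\operatorname{argmax}\ y_0\\
&\qquad\text{s.t.}\quad0\le y_0\le x,\\
&\qquad\qquad(s,z,w)\in Z_\psi,\quad(s',z')\in Z,\quad s_n=s'_n=Dx,\\
&\qquad\qquad t\ge\Gamma-\lambda\,(\Lambda(s')-Dx/2),\quad t\ge\Gamma-\lambda\chi(Dx),\\
&\qquad\qquad t\le\Gamma+K(\Lambda(s)-Dx/2)+\Psi(w).
\end{aligned}\tag{5}
$$

**Lemma 3.** *Model (5) is an elementary BLP with $\varphi(x)=x$, $S(0)=\{0\}$ and $S(1)=\{J/D\}$. Let $\alpha_p:=(K+4p)/(K+4p+\lambda)$, so that $\alpha_0=\bar\alpha$.*

*(a) If $p$ is good, then $S(\alpha_p)=\{o_p/D\}\subseteq[1-\varepsilon,1]$.*

*(b) If $p$ is not good, then $o_p/D\notin S(\alpha)$ for all α.*

*(c) If no $p$ is good, then $S(\alpha)\subseteq[0,\varepsilon]$ for all α.*

**Proof.** Write $\xi=Dx$ and $h(\xi)=H(\xi)-K\xi/2$. The function $h$ is concave, and $h(j)=Ku(j)+\psi(j)$ at integers. In particular, $2=h(0)<h(D)$. Thus $h>0$ on $[0,D]$, and also $0\le\widehat u\le N^2$ there.

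The follower chooses $(s,z,w)$ and $(s',z')$ independently. By Lemmas 1(d) and 2, the feasible values of $t$ therefore form the interval $[\Gamma-\lambda\widehat u(\xi),\,\Gamma+h(\xi)]$, which is nonempty and nonnegative. All these values are compatible with the optimal choice $y_0=x$. Hence

$$\varphi(x)=x,\qquad f(x)=\Gamma-\lambda\widehat u(\xi),\qquad f_p(x)=\Gamma+h(\xi).$$

Concavity and $h(0)<h(D)$ give $S(0)=\{0\}$, and (2) gives $S(1)=\{J/D\}$. Since $J/D\le\varepsilon$, we may assume $\alpha<1$ from now on.

Between consecutive marked points, $\widehat u$ is affine, so $f_\alpha$ is concave. Thus *an unmarked point is optimal only if both neighboring marked points are optimal*. At a marked point $j$,

$$f_\alpha(j/D)=\Gamma+(1-\alpha)\big(\psi(j)-\theta u(j)\big),\qquad\theta:=\frac{\alpha\lambda}{1-\alpha}-K. \tag{6}$$

Let $j$ be a right point that is not a target. Then $\psi(j)>\max\{\psi(0),\psi(J)\}$ and $u(0)<u(j)<u(J)$. By (6), the point $j$ is strictly worse than $J$ if $\theta\ge0$, and strictly worse than $0$ if $\theta\le0$. So it is never optimal.

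(a) The level $\alpha_p$ gives $\theta=4p$. By (6), the best marked points are those that minimize $\psi(j)-4C_p(u(j))$. This quantity equals $1$ at $o_p$. Let $j$ be a left point or another target. If $u(j)\notin[\beta_p,\beta_{p+1}]$, the quantity is at least $2$ by (3). Otherwise, by (4) and because $p$ is good, $j$ is a left point that is not a witness, and the quantity equals $2$. Hence $o_p$ is the only optimal marked point, and therefore the only optimal point. Moreover, $o_p\ge D-J\ge(1-\varepsilon)D$.

(b) Choose $q$ with $\Phi(p,q)=0$, and consider the affine function $A(v)=4C_p(v)-\theta v$. By (3) and (4), the expression $\psi(j)-\theta u(j)$ equals $A(u(j))$ at the two witnesses given by $q$, and it equals $A(u(o_p))+1$ at $o_p$. By (4), $u(o_p)$ lies between the values of $u$ at these witnesses. So one of them is strictly better than $o_p$.

(c) By (b) and the paragraph after (6), no right point is optimal. Hence no $\xi>J$ is optimal. ■

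The upper bound uses the follower's bases as certificates, following Buchheim [3].

**Lemma 4.** *For general BLPs, COOP belongs to $\Sigma_2^p$. If $\min\{n_2,m_2\}$ is fixed, then $U(\alpha)$ and $\overline U(\alpha)$ are computable in polynomial time for rational α, and COOP belongs to NP. If $n_1$ is also fixed, then COOP is polynomially solvable.*

**Proof.** Add slack variables to the follower's LP. Call a basis *optimistic* if its reduced costs certify optimality for the objective $d_2-\eta d_1$ for all sufficiently small $\eta>0$. Define *pessimistic* bases in the same way with $d_2+\eta d_1$. These properties do not depend on $x$.

There are finitely many bases, and reduced costs are affine in $\eta$. So each $x\in\mathbb X$ has a feasible basis of each kind. The corresponding basic solutions minimize and maximize $d_1^\top y$ over $\mathcal R(x)$. For each pair of an optimistic and a pessimistic basis, the points of $\mathbb X$ at which both are feasible form a polytope, which we call a *cell*. The cells cover $\mathbb X$, and $\varphi$, $f$ and $f_p$ are affine on each of them.

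Let $V$ be the finite set of all vertices of cells. The set $S(\alpha)$ is a union of faces of cells, so $U(\alpha)$ and $\overline U(\alpha)$ are attained in $V\cap S(\alpha)$. The set $V\cap S(\alpha)$ can change only where two distinct lines $\alpha\mapsto f_\alpha(v)$, $v\in V$, cross. It therefore suffices to consider the levels $0$ and $1$, the crossing levels, and the midpoints between consecutive ones. These levels and the points of $V$ have encoding size at most some polynomially bounded $\kappa$.

Consequently, the answer to COOP is "yes" if and only if

$$\exists\,\alpha,x\ \ \forall x':\qquad\varphi(x')<\tau\ \Longrightarrow\ f_\alpha(x')>f_\alpha(x),$$

where $\alpha\in[0,1]$ and $x,x'\in\mathbb X$ have size at most $\kappa$. For $\overline U$, the condition after the quantifiers is instead "$\varphi(x)\ge\tau$ and $f_\alpha(x')\ge f_\alpha(x)$." Both conditions can be checked by solving LPs, which proves membership in $\Sigma_2^p$.

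There are at most $\binom{n_2+m_2}{m_2}$ bases. If $\min\{n_2,m_2\}$ is fixed, we can list the cells and compute $U(\alpha)$ and $\overline U(\alpha)$ by LPs over them. A level of size at most $\kappa$ is then an NP certificate. If $n_1$ is also fixed, we can list $V$ and all the relevant levels. ■

We turn to random levels. The reduction above makes the slopes of $\alpha f$ and $(1-\alpha)f_p$ nearly cancel at exponentially many points. The next proof shows that one instance can sustain such cancellation for only a small set of levels. It is a smoothed analysis in the sense of Spielman and Teng [13], except that only the scalar α is random and the data of the BLP are left untouched.

For an elementary BLP, the graphs of $f$ and $f_p$ are the lower and upper boundaries of a planar linear image of a rational polytope. Hence we can compute a polynomially bounded integer $L\ge1$ such that all breakpoints of $f$ and $f_p$ have denominators at most $2^L$, and all nonzero slopes have absolute values in $[2^{-L},2^L]$.

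**Lemma 5.** *For an elementary BLP and $\alpha\in(0,1)$, the points $\min S(\alpha)$ and $\max S(\alpha)$ can be found by solving LPs of polynomial size and comparing α with rationals of polynomial size. If α has a density bounded by $\rho$, the expected number of these operations is $O(\rho L^2)$.*

**Proof.** Let $\sigma(x)$ and $\pi(x)$ be the right derivatives of $f$ and $f_p$, with left derivatives used at $x=1$. Then $\sigma$ is nondecreasing and $\pi$ is nonincreasing. Put $T=2L+1$. At a multiple of $2^{-T}$, both derivatives equal difference quotients with step $2^{-T-L}$, so they are found by solving a constant number of LPs.

On an interval $I=[a,b]$, all slopes of $f_\alpha$ lie between

$$m_-:=\alpha\sigma(a)+(1-\alpha)\pi(b)\qquad\text{and}\qquad m_+:=\alpha\sigma(b)+(1-\alpha)\pi(a).$$

Call $I$ *live* if $m_-\le0\le m_+$ and $m_-<m_+$. If $I$ is not live, then $f_\alpha$ is strictly monotone or affine on $I$.

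*Algorithm.* Starting from $[0,1]$, bisect every live interval until depth $T$ is reached. Distinct breakpoints of $f$ differ by at least $2^{-2L}$, so an interval of depth $T$ contains at most one. If such an interval is live and $\sigma(a)\ne\sigma(b)$, split it at that breakpoint. The breakpoint is found by intersecting the lines through $(a,f(a))$ and $(b,f(b))$ with slopes $\sigma(a)$ and $\sigma(b)$.

This divides $[0,1]$ into intervals on each of which $f_\alpha$ is strictly monotone or concave. Hence $\min S(\alpha)$ and $\max S(\alpha)$ are among their endpoints, and we find them by comparing the values of $f_\alpha$ there.

*Analysis.* Fix a depth, and consider all dyadic intervals of that depth. The sign of a monotone function, viewed in $\{-,0,+\}$, changes at most twice. So both $\sigma$ and $\pi$ have constant sign on all but at most four of these intervals.

Let $I=[a,b]$ be one of the remaining intervals. It can be live only if the two signs are nonzero and opposite. In that case put

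$$\omega(I):=\big|\ln|\sigma(b)|-\ln|\sigma(a)|\big|+\big|\ln|\pi(b)|-\ln|\pi(a)|\big|.$$

If $I$ is live, there are $r_1\in[\sigma(a),\sigma(b)]$ and $r_2\in[\pi(b),\pi(a)]$ with $\alpha r_1+(1-\alpha)r_2=0$. Equivalently,

$$\ln\frac{\alpha}{1-\alpha}=\ln|r_2|-\ln|r_1|.$$

The right-hand side lies in an interval of length $\omega(I)$ that does not depend on α. The left-hand side has derivative at least $4$ in α. Therefore $\Pr[I\text{ is live}]\le\rho\,\omega(I)/4$.

For each of the two monotone functions and each of the two signs, the corresponding terms of $\sum_I\omega(I)$ telescope to at most $2L\ln2$. Thus $\sum_I\omega(I)\le8L$, and the expected number of live intervals at this depth is at most $4+2\rho L$. Summing over the $T+1$ depths and using $\rho\ge1$ gives the bound. ■

The bound also holds if α is uniform on $2^T/\rho$ consecutive multiples of $2^{-T}$ in $(0,1)$. Each probability estimate then grows by at most $\rho2^{-T}$, and there are at most $2^T$ intervals per depth. So polynomially many random bits suffice.

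**Proof of Theorem 1.** Model (5) is constructed in polynomial time. To make its coefficients small, first scale its constraints to have integer data. For each variable $v$, and for the constant $v=1$, introduce follower's variables $v^{(0)}=v$ and $v^{(i+1)}=2v^{(i)}$. Then replace each multiple of $v$ by a signed sum of these variables, according to the binary expansion of its coefficient. The resulting BLP has polynomial size, data in $\{0,\pm1,\pm2\}$, and the same functions $\varphi$, $f$ and $f_p$.

For (i), take $\bar\alpha=\tau=1/2$. By Lemma 3, if some $p$ is good, then $U(\alpha_p)\ge1-\varepsilon$. Otherwise, $\overline U(\alpha)\le\varepsilon$ for all α. In both cases, the optimistic and pessimistic decisions are $J/D\le\varepsilon$ and $0$. Membership in $\Sigma_2^p$ follows from Lemma 4.

For (ii), take $P=1$, $\bar\alpha=\alpha$ and $\varepsilon=1/4$. By Lemma 3, $S(\alpha)\subseteq[3/4,1]$ if $\Phi(0,\cdot)$ is identically $1$, and $S(\alpha)\subseteq[0,1/4]$ otherwise. So any optimal solution decides whether $\neg\Phi(0,\cdot)$ is satisfiable.

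Part (iii) follows from Lemma 5. ■

## 3 The role of the dimensions: proof of Theorem 2

**Proof of part (i).** In view of Lemma 4, two claims remain.

*The case $\min\{n_2,m_2\}=1$.* We show that $\alpha=1$ is best for the follower, so it suffices to evaluate the payoff there. If $n_2=1$, then either $d_2=0$ and $\varphi\equiv0$, or $\mathcal R(x)$ is always a singleton. In both cases α does not affect the payoff.

If $m_2=1$, boundedness forces all entries of $B$ to be positive. With $r(x)=b_2-A_2x\ge0$, scaling gives $\varphi=\kappa_1r$ and $f_\alpha=f+(1-\alpha)\kappa_2r$ for some constants $\kappa_1,\kappa_2\ge0$. If $\kappa_2=0$, the level is again irrelevant. Otherwise, let $\alpha<1$, $x\in S(\alpha)$ and $x'\in S(1)$. The inequalities $f_\alpha(x)\le f_\alpha(x')$ and $f(x')\le f(x)$ give $r(x)\le r(x')$. Hence $\overline U(\alpha)\le U(1)$.

*Hardness for $n_2=m_2=2$.* Here COOP asks whether the solution path of a parametric LP reaches a given set. We let the path enumerate all assignments, an idea used for network flows by Disser and Skutella [6].

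Take a 3SAT instance [8] with $n$ variables and $m$ clauses, each on three distinct variables. The leader chooses $(s,z)\in Z$ and $e\in[0,1]^m$, and the literals take the values $z_i$ and $1-z_i$. As in [12], we require $e_k$ to be at least each literal of clause $k$ and at most their sum. The follower solves

$$\max\Big\{y_1\ \Big|\ y_1\le\textstyle\sum_ke_k,\quad y_2\le2Ns_n,\quad y\ge0\Big\},$$

and the leader pays $y_2-Ns_n-\Lambda(s)$. Put $\tau=m$. By Lemma 1(b),

$$f_\alpha(s,z,e)=(s_n-\alpha N)^2+\Delta(s)-\alpha^2N^2. \tag{7}$$

Suppose that $\bar z$ is a satisfying assignment, and let $\alpha=s_n(\bar z)/N$. By (7), every optimal solution has $s_n=s_n(\bar z)$ and $\Delta(s)=0$. Lemma 1(a) and (c) then give $z=\bar z$. So all $e_k$ equal $1$, and $U(\alpha)=m$.

Conversely, suppose that an optimal solution for some α has $\sum_ke_k=m$. Some integer in $[0,N]$ is within $1/2$ of $\alpha N$, so (7) and Lemma 1(a) give $\Delta(s)\le1/4$. The constraints of $Z$ then yield $\sum_iz_i(1-z_i)\le1/4$.

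In each clause, the literal values $\ell_1,\ell_2,\ell_3$ sum to at least $1$. If all three were at most $1/2$, we would have $\sum_i\ell_i(1-\ell_i)\ge1/2$, a contradiction. Hence every clause has a literal of value greater than $1/2$, and rounding $z$ satisfies the formula.

Large coefficients are removed as in the proof of Theorem 1, with the new variables now assigned to the leader. ■

**Proof of part (ii).** Let the formula have $n$ variables. Put $\psi(j)=0$ if the binary digits of $j$ satisfy it, and $\psi(j)=1$ otherwise. Apply Lemma 2, and set $\lambda=\lceil K/\delta\rceil$ and $\Gamma=(\lambda+K)N^2$.

For $x\in[0,1]^2$ write $\xi=Nx_1$ and $\eta=N^2x_2$. The leader pays $t$. The follower has objective $0$ and the constraints

$$(s,z,w)\in Z_\psi,\qquad(s',z')\in Z,\qquad s_n=s'_n=\xi,$$

$$t\ge0,\qquad t\ge\lambda(\eta-\Lambda(s')),\qquad t\le\Gamma+K\Lambda(s)+\Psi(w)-K\eta .$$

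Since $H\ge0$, the choice of $\Gamma$ makes this system feasible for every $x$. By Lemmas 1(d) and 2,

$$f(x)=\lambda\max\{0,\eta-\widehat Q(\xi)\},\qquad f_p(x)=\Gamma+H(\xi)-K\eta .$$

For $\alpha\in[\delta,1)$ we have $\alpha\lambda>(1-\alpha)K>0$. So for each $\xi$, the unique best value of $\eta$ is $\widehat Q(\xi)\in[0,N^2]$. The leader is left to minimize $H(\xi)-K\widehat Q(\xi)$.

This function equals $\psi$ at the integers and is concave between consecutive integers. Hence $\lfloor Nx_1\rfloor$ minimizes $\psi$ for every $x\in S(\alpha)$, which proves the first claim. Taking $\delta=1/2$ and α uniform on $[1/2,1)$, an algorithm as in Theorem 1(iii) would decide 3SAT without error in expected polynomial time. ■

## 4 Concluding remarks

The theorem of [12] shows that two particular precomputed solutions do not make α-BLP easy. Lemma 3 extends this to any polynomial amount of precomputation. Let $p$ encode a 3SAT formula of a given length, and let $\Phi(p,q)=1$ mean that assignment $q$ falsifies it. Model (5) then depends only on the length, and solving it at level $\alpha_p$ decides formula $p$. Unless NP ⊆ P/poly, no polynomial-size information about an elementary BLP allows α-BLP to be solved in polynomial time for all rational α.

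On elementary BLPs, the follower's difficulty comes from having to name one exact level. It disappears under either of two changes to the model.

First, suppose that the level may depend on $x$, and that the leader's ties favor the follower. Then $x$ can be induced if and only if $f(x)\le\min_{x'}f_p(x')$. The condition is necessary because the leader can always secure the pessimistic value. It is sufficient because the follower can cooperate at $x$ and nowhere else. The best such $x$ is found by linear programming.

Second, suppose that the follower chooses only an interval of length $\delta$, from which α is drawn uniformly and revealed to the leader. Normalize $\varphi$ to take values in $[0,1]$. The expected payoff is $(1/\delta)$-Lipschitz in the position of the interval, and Lemma 5 evaluates $U$ at a sampled level in expected time polynomial in the input size and $1/\delta$. Sampling on a grid of positions therefore finds, with high probability, a choice within $\varepsilon$ of the optimum in time polynomial in the input size, $1/\delta$ and $1/\varepsilon$. So the exponentially fine levels $\alpha_p$ in our reduction are essential to Theorem 1(i).

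Our follower's LP contains a Boolean circuit. It remains open whether COOP is $\Sigma_2^p$-hard for a single leader's variable when the follower solves a network flow problem.
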